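# A saddle-point proof of strong duality for parametric continuous-time linear fractional programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Wu's strong duality theorem for parametric continuous-time linear fractional programming problems. The two constraint matrices are constant and nonnegative, and the one acting on the current decision has no zero column. The remaining data are bounded and measurable, all but the vector in the numerator are nonnegative, and the constant in the denominator is positive. We take a saddle point of a ratio Lagrangian over two boxes with exponential bounds and verify, one time instant at a time, that it solves the original problems. The argument covers uniformly bounded parametric data of this kind that converge in $L^1$. It also gives strong duality for the extended form without the smallness condition in Wu's statement.

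**MSC:** 46N10; 90C32; 90C46

**Keywords:** continuous-time linear fractional programming problems; strong duality; saddle points; weak convergence

## 1 Introduction

Continuous-time linear programming began with the bottleneck problems of Bellman [1]. Tyndall [2] and Levinson [3] proved duality theorems by discretizing time, applying finite-dimensional duality, bounding the discrete solutions and passing to a weak limit. Grinold [4, 5] and Schechter [6] developed the theory further, and Wu [7] treated piecewise continuous coefficients by discretization and perturbation. Shapiro [8] approached these problems through conjugate duality and the optimal value function.

Fractional objectives were studied by Zalmai [9]. For the problem considered here, Wen and Wu [10] obtained strong duality by discrete approximation, assuming continuous data and a Lipschitz continuous vector in the denominator. Starting from that theorem, Wu [11, Theorem 5.1] proved strong duality for a parametric formulation in which continuous data approximate bounded measurable data. His proof takes a further weak limit in each of the primal and dual problems. It leaves open the possibility that a scaling variable tends to zero, and handles this case under a smallness condition. Lusin's theorem then leads to the *extended form*, that is, the problem with bounded measurable data. The extended form can also be reduced to the linear theory for measurable data [4, 5] by the method of Dinkelbach [12], but this leaves the difficulty inside the linear duality theorem.

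Our aim is a direct proof of Wu's theorem that assumes no duality theorem, either in finite dimensions or in continuous time. We confine the primal and dual variables to two explicit boxes, on which a saddle point exists by compactness. If this point violated a primal constraint, the corresponding multiplier would reach the top of its box. Every activity appearing in that constraint would then be unprofitable and hence zero, so the constraint would hold after all. A similar observation gives dual feasibility. No discretization or approximation of the data is needed. Since the same boxes serve for all values of the parameter, the parametric theorem follows from a uniform estimate for the Lagrangian.

Several ingredients are borrowed. The exponential bounds and the correction of solutions on a null set go back to Levinson [3] and are used in [7, 10, 11]. Ratio Lagrangians are familiar in fractional programming; see Schaible [13]. Lemma 3.2 is a special case of the minimax theorem of Sion [14], and we prove it by the classical separation argument (compare Fan [15]). Deriving duality from a minimax theorem is an old idea; see Adler [16] for linear programs and Dimou [17] for conic programs. Bounding the multipliers amounts to an exact penalty, and Korman, McCann and Seis [18] used a quadratic penalty to prove duality for a different infinite linear program. Our contribution is the pointwise argument of Proposition 4.1, which replaces the approximation steps of the earlier proofs.

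Section 2 states the problems and proves weak duality. In Section 3 we construct the saddle point, and in Section 4 we show that it is optimal. Sections 5 and 6 contain the strong duality theorems for the parametric formulation and the extended form, respectively.

## 2 The primal and dual problems

Fix $T>0$ and write $\langle u,v\rangle=\int_0^T u(t)^\top v(t)\,dt$ for square-integrable vector-valued functions. Inequalities between vectors are componentwise. Throughout the paper, the data satisfy the following conditions:

- $a\ge 0$ and $b>0$ are constants (denoted by $f_0$ and $h_0$ in [11]);
- $f:[0,T]\to\mathbb R^q$, $h:[0,T]\to\mathbb R^q_+$ and $g:[0,T]\to\mathbb R^p_+$ are bounded and measurable;
- $B$ and $K$ are constant $p\times q$ matrices with nonnegative entries, and every column of $B$ has a positive entry.

Define
$$
(Ax)(t)=Bx(t)-\int_0^t Kx(s)\,ds,\qquad (A^*z)(t)=B^\top z(t)-\int_t^T K^\top z(s)\,ds .
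$$
These operators are bounded on $L^2$, and $\langle z,Ax\rangle=\langle A^*z,x\rangle$ by Fubini's theorem. Put $D(x)=b+\langle h,x\rangle$, so that $D(x)\ge b>0$ for $x\geq0$. The primal problem, the dual problem and the auxiliary problem of [11] are
$$
\begin{aligned}
&\text{(CLFP)} &&\max\ R(x)=\frac{a+\langle f,x\rangle}{D(x)} &&\text{subject to } Ax\le g,\ \ x\ge0;\\[2pt]
&\text{(DCLFP)} &&\min\ \beta &&\text{subject to } A^*z+\beta h\ge f,\ \ a+\langle g,z\rangle\le\beta b,\ \ z\ge0;\\[2pt]
&\text{(AP)} &&\max\ \alpha a+\langle f,y\rangle &&\text{subject to } Ay\le\alpha g,\ \ \alpha b+\langle h,y\rangle=1,\ \ y\ge0,\ \ \alpha\ge0 .
\end{aligned}
$$
Here $x,y,z$ are square integrable, and the pointwise constraints must hold for **every** $t\in[0,T]$.

If $x$ is feasible for (CLFP), then the transformation of Charnes and Cooper [19],
$$
\alpha=1/D(x),\qquad y=\alpha x, \tag{1}
$$
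gives a feasible solution of (AP) with objective value $R(x)$.

**Theorem 2.1** (Weak duality theorem) *Let $x$, $(y,\alpha)$ and $(z,\beta)$ be feasible for (CLFP), (AP) and (DCLFP), respectively. Then $\alpha a+\langle f,y\rangle\le\beta$ and $R(x)\le\beta$.*

*Proof* The constraints give
$$
\alpha a+\langle f,y\rangle\le \alpha a+\langle z,Ay\rangle+\beta\langle h,y\rangle\le\alpha\bigl(a+\langle g,z\rangle\bigr)+\beta\langle h,y\rangle\le\beta\bigl(\alpha b+\langle h,y\rangle\bigr)=\beta .
$$
The second assertion follows from (1). □

## 3 Truncated formulation of the primal and dual problems

Let $\sigma$ be the smallest positive entry of $B$, and let $\kappa$ be the sum of all entries of $K$. Choose a constant $C$ with $|f_j(t)|<C$ and $g_i(t)<C$ for all $i,j,t$. The functions
$$
w(t)=\frac C\sigma\, e^{\kappa t/\sigma},\qquad \rho(t)=w(T-t)
$$
satisfy
$$
\sigma w(t)-\kappa\int_0^t w(s)\,ds=C=\sigma\rho(t)-\kappa\int_t^T\rho(s)\,ds. \tag{2}
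$$
We use them to define the boxes
$$
\begin{aligned}
X&=\{x\in L^2([0,T],\mathbb R^q):0\le x_j\le w\text{ a.e. for all }j\},\\
Z&=\{z\in L^2([0,T],\mathbb R^p):0\le z_i\le \rho\text{ a.e. for all }i\}.
\end{aligned}
$$
Both are bounded, closed and convex in a Hilbert space, hence weakly compact and weakly sequentially compact.

**Lemma 3.1** *Let $x\in X$, $z\in Z$, $t\in[0,T]$ and $B_{ij}>0$.*

(i) *If $x(t)\ge0$ and $x_j(t)=w(t)$, then $(Ax)_i(t)>g_i(t)$.*

(ii) *If $z(t)\ge0$ and $z_i(t)=\rho(t)$, then $(A^*z)_j(t)>f_j(t)$.*

*Proof* In case (i), $(Ax)_i(t)$ is at least the left side of (2). In case (ii), $(A^*z)_j(t)$ is at least the right side of (2). □

On $X\times Z$ we consider the Lagrangian
$$
L(x,z)=\frac{a+\langle f,x\rangle+\langle z,g-Ax\rangle}{D(x)},
$$
which is weakly continuous in each variable separately.

**Lemma 3.2** *The value $\beta=\max_{x\in X}\min_{z\in Z}L(x,z)$ is attained, and there are $\bar x\in X$ and $\bar z\in Z$ such that*
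$$
L(x,\bar z)\le\beta\le L(\bar x,z)\qquad\text{for all }x\in X,\ z\in Z. \tag{3}
$$

*Proof* The function $x\mapsto\min_{z\in Z}L(x,z)$ is weakly upper semicontinuous, so it attains its maximum $\beta$ at some $\bar x\in X$. This gives the right inequality in (3).

The function $\Phi(x,z)=D(x)\,(L(x,z)-\beta)$ is affine in each variable. We need $\bar z\in Z$ with $\Phi(x,\bar z)\le0$ for all $x\in X$. By the weak compactness of $Z$, it is enough to achieve this for finitely many points $x^1,\dots,x^m\in X$. If that were impossible, the compact convex set
$$
\{(\Phi(x^1,z),\dots,\Phi(x^m,z)):z\in Z\}\subset\mathbb R^m
$$
would miss the closed nonpositive orthant. Strict separation would give weights $\lambda_l\ge0$ with sum $1$ such that
$$
\Phi\Bigl(\sum_l\lambda_lx^l,\,z\Bigr)=\sum_l\lambda_l\Phi(x^l,z)>0\qquad\text{for all }z\in Z.
$$
Then $\min_{z\in Z}L(\sum_l\lambda_lx^l,z)>\beta$, contrary to the definition of $\beta$. □

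## 4 Optimality of the saddle points

We now show that nothing is lost by restricting the variables to the boxes.

**Proposition 4.1** *Suppose that $\bar x\in X$, $\bar z\in Z$ and $\beta\in\mathbb R$ satisfy (3). After a change on a null set, $\bar x$ is optimal for (CLFP), the pair obtained from $\bar x$ by (1) is optimal for (AP), and $(\bar z,\beta)$ is optimal for (DCLFP). All three optimal values equal $\beta$.*

*Proof* Taking $x=0$ and $z=0$ in (3), we obtain
$$
a+\langle g,\bar z\rangle\le\beta b\qquad\text{and}\qquad \beta\le R(\bar x). \tag{4}
$$
In particular, $\beta\ge0$. By (4) and Theorem 2.1, it remains only to verify the pointwise constraints. Put
$$
u=A\bar x-g,\qquad r=f-\beta h-A^*\bar z .
$$
We must show that $u\le0$ and $r\le0$.

By (3), $L(\bar x,\bar z)=\beta$. Hence $\bar z$ minimizes $L(\bar x,\cdot)$, which means that it maximizes $\langle u,\cdot\rangle$ over $Z$. Likewise,
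$$
D(x)\bigl(L(x,\bar z)-\beta\bigr)=a+\langle g,\bar z\rangle-\beta b+\langle r,x\rangle
$$
is nonpositive on $X$ and vanishes at $\bar x$, so $\bar x$ maximizes $\langle r,\cdot\rangle$ over $X$. A linear integral functional is maximized over a box by maximizing its integrand at almost every point. Thus, for $t$ outside a null set $N$, we have $\bar x(t)\ge0$, $\bar z(t)\ge0$ and, for all $i$ and $j$,
$$
\begin{aligned}
u_i(t)>0&\ \Longrightarrow\ \bar z_i(t)=\rho(t),\\
r_j(t)<0&\ \Longrightarrow\ \bar x_j(t)=0,\\
r_j(t)>0&\ \Longrightarrow\ \bar x_j(t)=w(t).
\end{aligned}
$$
Fix $t\notin N$.

- Suppose that $u_i(t)>0$, so that $\bar z_i(t)=\rho(t)$. For every $j$ with $B_{ij}>0$, Lemma 3.1(ii) and $\beta h\ge0$ give $r_j(t)<0$, and hence $\bar x_j(t)=0$. Therefore $(B\bar x(t))_i=0$. Since $K$ and $g$ are nonnegative, $u_i(t)\le0$, a contradiction. Thus $u(t)\le0$.

- Suppose that $r_j(t)>0$, so that $\bar x_j(t)=w(t)$. Choose $i$ with $B_{ij}>0$. Lemma 3.1(i) gives $u_i(t)>0$, which has just been excluded. Thus $r(t)\le0$.

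Finally, for $t\in N$, redefine $\bar x(t)=0$ and $\bar z_i(t)=\rho(t)$ for all $i$. No integral changes. At these times $u(t)\le0$ because $K$ and $g$ are nonnegative, and $r(t)\le0$ by Lemma 3.1(ii). The constraints now hold everywhere. □

## 5 Strong duality for the parametric problems

For $k\ge1$, let $f^k:[0,T]\to\mathbb R^q$ and $g^k:[0,T]\to\mathbb R^p_+$ be measurable. Replacing $(f,g)$ by $(f^k,g^k)$ defines the problems $(\mathrm{CLFP}_k)$, $(\mathrm{AP}_k)$, $(\mathrm{DCLFP}_k)$ and the functions $R_k$, $L_k$. Writing $\|v\|_1=\sum_j\int_0^T|v_j(t)|\,dt$, we assume the following:

- (P1) the functions $f^k$ and $g^k$ are bounded on $[0,T]$ by a constant independent of $k$;
- (P2) $\|f^k-f\|_1+\|g^k-g\|_1\to0$ as $k\to\infty$.

By (P1), we may choose one constant $C$ in Section 3 for $(f,g)$ and all $(f^k,g^k)$. The boxes $X$ and $Z$ are then independent of $k$.

**Remark 5.1** These assumptions include those of [11, Theorem 5.1]. There, $h$ is Lipschitz continuous, and $f^k=\mathbf f_{\epsilon_k}$ and $g^k=\mathbf g_{\epsilon_k}$ are continuous and uniformly essentially bounded, which gives (P1). They differ from the limit data $f$ and $g$ on sets of measure less than $q\epsilon_k$ and $p\epsilon_k$, respectively, where $\epsilon_k\to0$. Hence
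$$
\|f^k-f\|_1+\|g^k-g\|_1\le 2C(p^2+q^2)\epsilon_k,
$$
which gives (P2).

The following standard bound, due in essence to Levinson [3], allows us to treat an arbitrary choice of optimal solutions.

**Lemma 5.1** *If $y\ge0$ is square integrable, $\alpha\ge0$ and $Ay\le\alpha g$, then $y_j\le\alpha w$ for all $j$. The same holds with $g^k$ in place of $g$.*

*Proof* Let $m(t)=\max_j y_j(t)$. At each $t$, take $j$ attaining this maximum and $i$ with $B_{ij}>0$. The $i$th constraint gives
$$
\sigma m(t)\le M(t):=\alpha C+\kappa\int_0^t m(s)\,ds.
$$
Since $M'=\kappa m\le(\kappa/\sigma)M$ a.e., we have $M(t)\le\alpha Ce^{\kappa t/\sigma}=\sigma\alpha w(t)$. □

**Theorem 5.1** (Strong duality theorem) *Assume the conditions of Section 2, together with (P1) and (P2).*

(i) *For each $k$, the problems $(\mathrm{CLFP}_k)$, $(\mathrm{AP}_k)$ and $(\mathrm{DCLFP}_k)$ have optimal solutions $x^k$, $(y^k,\alpha_k)$ and $(z^k,\beta_k)$ with $\alpha_k>0$, $x^k=y^k/\alpha_k$ and*
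$$
R_k(x^k)=\beta_k=\alpha_ka+\langle f^k,y^k\rangle. \tag{5}
$$

(ii) *For every choice of solutions as in (i), the problems (CLFP), (AP) and (DCLFP) have optimal solutions $x^*$, $(y^*,\alpha^*)$ and $(z^*,\beta^*)$ with $\alpha^*>0$, $x^*=y^*/\alpha^*$ and*
$$
R(x^*)=\beta^*=\alpha^*a+\langle f,y^*\rangle, \tag{6}
$$
*such that, along a subsequence,*
$$
\alpha_k\to\alpha^*,\qquad\beta_k\to\beta^*,\qquad y^k\to y^*\text{ weakly in }L^2,\qquad\langle f^k,y^k\rangle\to\langle f,y^*\rangle .
$$
*Moreover, for every $k$,*
$$
|\beta_k-\beta^*|\le\delta_k:=\frac{w(T)}{b}\bigl(\|f^k-f\|_1+\|g^k-g\|_1\bigr). \tag{7}
$$

(iii) *Problem (AP) has no feasible solution with $\alpha=0$.*

*Proof* Part (i) is Lemma 3.2 and Proposition 4.1, applied to the data $(f^k,g^k)$.

For part (ii), Lemma 3.2 provides $z^*\in Z$ such that $L(x,z^*)\le\beta^*$ for all $x\in X$, where $\beta^*=\max_X\min_ZL$. By Lemma 3.2 and Proposition 4.1, we also have $\beta_k=\max_X\min_ZL_k$. On $X\times Z$,
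$$
|L_k(x,z)-L(x,z)|=\frac{|\langle f^k-f,x\rangle+\langle z,g^k-g\rangle|}{D(x)}\le\delta_k,
$$
and (7) follows.

Lemma 5.1 with $\alpha=1$ shows that $x^k\in X$, so a subsequence converges weakly to some $x^*\in X$. For each $z\in Z$, the feasibility of $x^k$ gives $L_k(x^k,z)\ge R_k(x^k)=\beta_k$. Therefore $L(x^k,z)\ge\beta^*-2\delta_k$, and in the limit $L(x^*,z)\ge\beta^*$. Thus $(x^*,z^*,\beta^*)$ satisfies (3). Proposition 4.1 now yields optimality and (6), with $\alpha^*=1/D(x^*)>0$ and $y^*=\alpha^*x^*$.

The equality constraint of $(\mathrm{AP}_k)$ says that $\alpha_k=1/D(x^k)$. Along the subsequence, it follows that $\alpha_k\to\alpha^*$ and that $y^k=\alpha_kx^k\to y^*$ weakly. Finally, (5), (6) and (7) give
$$
\langle f^k,y^k\rangle=\beta_k-\alpha_ka\ \longrightarrow\ \beta^*-\alpha^*a=\langle f,y^*\rangle .
$$

For part (iii), $\alpha=0$ would force $y=0$ by Lemma 5.1, contradicting $\alpha b+\langle h,y\rangle=1$. □

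**Remark 5.2** In view of Remark 5.1, parts (i) and (ii) contain the corresponding parts of [11, Theorem 5.1]. Part (iii) of that theorem concerns the case $\alpha^*=0$ under an additional inequality for $f$. It holds vacuously, since this case never occurs.

## 6 Strong duality for the extended form

Sections 3 and 4 make no use of continuity of the data, so the extended form requires no approximation argument.

**Theorem 6.1** (Strong duality theorem, extended form) *Under the conditions of Section 2, the problems (CLFP), (AP) and (DCLFP) have optimal solutions $x^*$, $(y^*,\alpha^*)$ and $(z^*,\beta^*)$ that satisfy $\alpha^*>0$, $x^*=y^*/\alpha^*$ and (6). In particular, there is no duality gap.*

*Proof* Apply Proposition 4.1 to the saddle point given by Lemma 3.2. □

This contains Theorems 6.2–6.4 of [11], and shows that the smallness conditions (61) and (62) of that paper can be dropped.
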